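\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\fr}{frac}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{The cost of identifying optimal Kronecker product factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A binary matrix $A$ of size $n$ may be a Kronecker product of square matrices in many ways. Voet and De Novellis find all of them by running through the $\tau(n)$ divisors of $n$. We show that this exhaustive search is essentially unavoidable even if only one optimal factorization is wanted. Under the randomized Strong Exponential Time Hypothesis, no algorithm finds a factorization of greatest length, or one of least dense storage, in time $\tau(n)^{1-\varepsilon}(\log n)^{O(1)}$. This holds even if the prime factors of $n$ are given and $A$ has two nonzero entries. The same construction realizes the incidence graph of every simple graph on at least three vertices as the decomposition graph, with parallel edges merged, of such a matrix. Given the prime factors of $n$, a randomized algorithm matches the lower bound in time $(\nnz(A)+\tau(n))(\log n)^{O(1)}$, and the term $\tau(n)$ disappears if any prime factorization will do. Finally, the longest factorization may need $n^{2-o(1)}$ times more storage than the most compact one. We determine the worst ratio up to a constant factor for infinitely many $n$.
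\end{abstract}

\section{Introduction}
This article concerns the cost of selecting the best Kronecker factorization of a sparse binary matrix. Given the positions of the $\nnz(A)$ nonzero entries of $A\in\{0,1\}^{n\times n}$, we wish to write
\begin{equation}
\label{eq: factorization}
A=A_1\otimes A_2\otimes\dots\otimes A_\ell,\qquad A_i\in\{0,1\}^{n_i\times n_i},\quad n_i>1,
\end{equation}
so that either the length $\ell$ is as large as possible or the storage $\sum_i n_i^2$ is as small as possible.

For prescribed sizes, the problem is well understood. Van Loan and Pitsianis \cite{vanloan} turn the case of two factors into a rank one problem, and Cheng \cite{cheng} gives a direct test for exact factorizability. Egner, P\"uschel and Beth \cite{egner} treat permutations. When the sizes are unknown, the usual remedy is to try all candidates, as Cai, Chen and Xiao \cite{cai} do for noisy matrices.

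Voet and De Novellis \cite{voet} recently developed a theory of \eqref{eq: factorization} with unknown sizes. They observed that one matrix may have prime factorizations of different lengths, proved that the factorizations of length $2$ determine all others, and recorded the outcome in a \emph{decomposition graph}. They single out the factorizations of greatest length, which they expect to compress best in general. Their algorithm processes the nonzero entries once for each nontrivial divisor of $n$. Up to logarithmic factors, it therefore takes time $\nnz(A)\,\tau(n)$, where $\tau(n)$ is the number of divisors. Since the input has only $O(\nnz(A)\log n)$ bits, this bound is not polynomial, and one may ask how much of the search is necessary.

We know of no earlier hardness result for this problem. Calderoni, Margara and Marzolla \cite{calderoni} proved that recognizing Kronecker products of graphs is at least as hard as graph isomorphism, but there the difficulty lies in an unknown ordering of the vertices. The closest precedents for our method come from number theory. Plaisted \cite{plaisted} encoded truth assignments as divisors of a squarefree integer to prove hardness results for sparse polynomials. Deciding whether an integer has a divisor in a given interval is NP-hard under randomized reductions, an observation that \cite[Chapter 2]{arora} attributes to Alon and Kilian. The standard proof chooses primes whose logarithms imitate the weights of a subset sum instance. That problem expresses a linear condition on the chosen primes, and for squarefree $n$ with known prime factors it can be solved in about $\tau(n)^{1/2}$ steps by meeting in the middle. It thus cannot show that exhaustive search is optimal.

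In this article, we show that the Kronecker structure of a matrix with two nonzero entries can express a polynomial inequality of any degree. It follows that, under the randomized Strong Exponential Time Hypothesis, the exponent of $\tau(n)$ cannot be lowered for finding a longest factorization, approximating the least storage or counting factorizations (Theorem~\ref{th: lower}). What can be improved is the product $\nnz(A)\,\tau(n)$: given the prime factors of $n$, a randomized algorithm replaces it with a sum (Theorem~\ref{th: algorithm}). The hard instances are very large and very sparse, and this algorithm shows that they have to be. We also obtain unconditional results on which decomposition graphs occur and on how badly a longest factorization may compress.

The article is organized as follows. Section~\ref{se: problem} fixes the notation and the computational tasks. Section~\ref{se: two_entries} contains the main construction and the lower bound. Section~\ref{se: graph} gives the matching algorithm and counts decomposition graphs. Section~\ref{se: compression} compares length with storage, and Section~\ref{se: conclusion} concludes.

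\section{Problem description}
\label{se: problem}
Let $\B=\{0,1\}$. Throughout, $n\ge2$ and $A\in\B^{n\times n}$ is nonzero. Rows and columns are numbered from $0$, and $S\subseteq\{0,\dots,n-1\}^2$ is the set of positions of the nonzero entries of $A$. The matrix $E_{ij}$ has a single nonzero entry, equal to $1$, in position $(i,j)$. We allow $\ell=1$ in \eqref{eq: factorization}. A matrix is \emph{prime} if it has no factorization with $\ell>1$, and a factorization is \emph{prime} if all its factors are. The \emph{storage} of a factorization is $\sum_i n_i^2$, the total number of entries of its factors.

\begin{definition}[Left and right sizes]
If $A=A_1\otimes A_2$ with $A_1\in\B^{l\times l}$ and $A_2\in\B^{d\times d}$, we call $l$ a \emph{left size} and $d=n/l$ a \emph{right size} of $A$. The sets of left and right sizes are denoted $\cL(A)$ and $\cR(A)$. Both contain $1$ and $n$.
\end{definition}

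We use two facts from \cite[Lemmas 2.4 and 3.5, Corollary 3.11]{voet}.

\begin{lemma}[Voet and De Novellis]
\label{lem: known}
\leavevmode
\begin{enumerate}[noitemsep]
\item A divisor $d$ of $n$ is a right size if and only if
\begin{equation}
\label{eq: product}
S=dQ+R=\{dq+r\colon q\in Q,\ r\in R\}
\end{equation}
for some $Q\subseteq\{0,\dots,n/d-1\}^2$ and $R\subseteq\{0,\dots,d-1\}^2$. Equivalently, all nonzero blocks in the partition of $A$ into $d\times d$ blocks are equal.
\item Let $n=n_1\cdots n_\ell$. A factorization with sizes $(n_1,\dots,n_\ell)$ exists if and only if every partial product $n_1\cdots n_i$ is a left size. Its factors are then unique.
\end{enumerate}
\end{lemma}

Factorizations thus correspond to divisibility chains from $1$ to $n$ in $\cL(A)$, and prime factorizations to maximal chains. We say that $l'$ \emph{covers} $l$ in $\cL(A)$ if $l$ is a proper divisor of $l'$ and no other left size is both a multiple of $l$ and a divisor of $l'$.

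\begin{definition}[Decomposition graph]
The \emph{decomposition graph} $G(A)$ has vertex set $\cL(A)\setminus\{1,n\}$ and a directed edge from $l$ to $l'$ whenever $l'$ covers $l$.
\end{definition}

The graph in \cite{voet} has a separate colored path for each prime factorization. Our graph is obtained by merging its parallel edges. Nothing is lost, since the colored paths are the paths from a source to a sink of $G(A)$.

An algorithm receives the list $S$ and the integer $n$ in binary, \emph{together with the prime factors of $n$}. It runs on a random access machine, and a randomized algorithm may err with probability at most $1/3$. A factorization is returned as its list of sizes. We fix $0<\delta<1$ and consider four tasks:
\begin{enumerate}[label=(T\arabic*),noitemsep]
\item find a factorization of greatest length;
\item find a factorization whose storage is at most $2^{(\log_2 n)^{1-\delta}}$ times the least possible;
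\item count the factorizations of length $2$;
\item count the prime factorizations.
\end{enumerate}

We compare these tasks with Max-$k$-SAT. An instance consists of $m$ clauses, each with at most $k$ literals in $N$ Boolean variables, and an integer $0\le m_0\le m$. The question is whether some assignment satisfies at least $m_0$ clauses. The case $m_0=m$ is $k$-SAT. The \emph{randomized Strong Exponential Time Hypothesis} (SETH) \cite{impagliazzo,calabro} asserts that for each $\varepsilon>0$ there is a $k$ for which no randomized algorithm solves $k$-SAT in time $2^{(1-\varepsilon)N}(N+m)^{O(1)}$.

\section{Matrices with two nonzero entries}
\label{se: two_entries}
A matrix with one nonzero entry factorizes for every divisor of $n$ \cite[Lemma 3.4]{voet}. We will see that a second entry already makes all four tasks hard. For $0\le u<v<n$, let
\[
A_{u,v}=E_{uv}+E_{vu}\in\B^{n\times n},
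\]
the adjacency matrix of a network with a single edge.

\begin{lemma}
\label{lem: two_entries}
A divisor $d$ of $n$ is a right size of $A_{u,v}$ if and only if $d\mid v-u$ or $\lfloor u/d\rfloor=\lfloor v/d\rfloor$.
\end{lemma}
\begin{proof}
In \eqref{eq: product} we must have $|Q||R|=2$. A representation with $|R|=1$ exists if and only if $(u,v)$ and $(v,u)$ are congruent modulo $d$. One with $|Q|=1$ exists if and only if they lie in the same $d\times d$ block.
\end{proof}

\begin{example}
\label{ex: cycle}
Take $n=5\cdot7\cdot11\cdot13=5005$, $u=1714$ and $v=1716$. A divisor $d>1$ of $n$ fails to be a right size exactly when it divides $1715=5\cdot7^3$ or $1716=12\cdot11\cdot13$. Hence
\[
\cL(A_{u,v})=\{1,\ 5,7,11,13,\ 55,65,77,91,\ 5005\}.
\]
The four primes are the vertices of a $4$-cycle, and the four products of two primes are its edges.
\end{example}

To generalize the example, we take $n=p_1\cdots p_N$ with primes $p_i=P(1+\epsilon_i)$ very close to a common value $P$. The distance $v-u$ is chosen so that only the left sizes with exactly $K$ prime factors are in doubt. For the product of the primes indexed by $X$, the outcome depends on the fractional part of
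\[
\beta\prod_{i\in X}(1+\epsilon_i)=\sum_{T\subseteq X}\beta\prod_{i\in T}\epsilon_i,
\]
where $\beta$ is proportional to $u$. If the products of at most $k$ of the $\epsilon_i$ have very different magnitudes, a single number $\beta$ can prescribe all the corresponding terms modulo $1$, up to a small error. The remaining terms will be negligible.

We now fix integers $N>k\ge1$, $W\ge1$ and
\begin{equation}
\label{eq: s}
s\ge\max\{s_0,\ 2N+4+\log_2(W+1)\},
\end{equation}
where $s_0$ is an absolute constant chosen in Lemma~\ref{lem: primes}. Set
\[
b=kN^k+1,\qquad D=(k+1)b^k,\qquad P=2^{3sD},\qquad e_i=b^k+\sum_{j=1}^k i^j b^{j-1}\quad(1\le i\le N).
\]
The letters $T$, $X$ and $Y$ denote subsets of $\{1,\dots,N\}$, and $e_T=\sum_{i\in T}e_i$. The exponents $e_i$ come from the familiar power sum construction of sets with distinct $k$-fold sums.

\begin{lemma}
\label{lem: exponents}
The integers $e_T$ with $|T|\le k$ are distinct and smaller than $D$. If $|T|>k$, then $e_T\ge D$.
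\end{lemma}
\begin{proof}
Let $|T|\le k$. The power sums $\sum_{i\in T}i^j$, for $1\le j\le k$, are at most $kN^k<b$. They are therefore the $k$ lowest digits of $e_T$ in base $b$, and $\lfloor e_T/b^k\rfloor=|T|$. In particular, $e_T<D$. By Newton's identities, $|T|$ and these power sums determine the polynomial $\prod_{i\in T}(x-i)$, and hence $T$. The last claim follows from $e_i\ge b^k$.
\end{proof}

\begin{lemma}
\label{lem: primes}
There are distinct odd primes $p_i=P(1+\epsilon_i)$, for $1\le i\le N$, with $2^{-se_i}<\epsilon_i\le2^{1-se_i}$. For fixed $k$, a randomized algorithm finds them without error in expected time polynomial in $s$. The products $p_X=\prod_{i\in X}p_i$ satisfy
\begin{equation}
\label{eq: sizes}
P^{|X|}\le p_X\le\tfrac54P^{|X|}.
\end{equation}
\end{lemma}
\begin{proof}
By Huxley's prime number theorem for short intervals \cite{huxley}, there is an $x_0$ such that $(x,x+h]$ contains at least $h/(2\ln x)$ primes whenever $x\ge x_0$ and $x^{3/5}\le h\le x$. Apply it with $h=P2^{-se_i}$ and $x=P+h$. Since $P^{2/3}\le h\le P\le x\le 2P$, the conditions hold if $s_0$ is large enough. A prime is found after $O(\log P)$ uniform trials on average, and each trial is checked in polynomial time \cite{aks}. For fixed $k$, the number $\log_2P=3sD$ is polynomial in $s$, because $N\le s$.

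The intervals for different $i$ are disjoint, as the $e_i$ are distinct. Finally, $\prod_{i=1}^N(1+\epsilon_i)\le\exp(N2^{1-s})\le5/4$.
\end{proof}

We fix such primes. The next lemma uses the classical successive correction argument for interpolation on lacunary sequences; see e.g.\ \cite{strzelecki}. We write $\fr(x)=x-\lfloor x\rfloor$.

\begin{lemma}
\label{lem: interpolation}
Given real numbers $\theta_T$ for $|T|\le k$, there is a $\beta\in[0,P^{1/3}]$ such that, for every $X$,
\[
\beta\,\frac{p_X}{P^{|X|}}\equiv\sum_{T\subseteq X,\ |T|\le k}\theta_T+\eta_X\pmod 1,\qquad 0\le\eta_X\le2^{2N+1-s}.
\]
\end{lemma}
\begin{proof}
Let $\epsilon_T=\prod_{i\in T}\epsilon_i$ and $\rho=2^{N-s}\le1/2$. Since $2^{-se_T}\le\epsilon_T\le2^{N-se_T}$, we have
\begin{equation}
\label{eq: lacunary}
e_{T'}>e_T\implies\epsilon_{T'}\le\rho\,\epsilon_T.
\end{equation}
List the sets of size at most $k$ as $T_1,\dots,T_r$ in order of decreasing $e_T$, and put $w_j=\epsilon_{T_j}$. Lemma~\ref{lem: exponents} and \eqref{eq: lacunary} give $w_j\le\rho w_{j+1}$. Define
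\begin{equation}
\label{eq: recursion}
\beta_0=0,\qquad\beta_j=\beta_{j-1}+\frac{\fr(\theta_{T_j}-\beta_{j-1}w_j)}{w_j}\quad(1\le j\le r),\qquad\beta=\beta_r.
\end{equation}
Then $\beta_jw_j\equiv\theta_{T_j}\pmod1$. The later corrections have little effect on this congruence, because
\[
0\le(\beta-\beta_j)w_j\le\sum_{i>j}\frac{w_j}{w_i}\le2\rho.
\]
Moreover, $0\le\beta\le\sum_j1/w_j\le2/w_1\le2^{1+s(D-1)}\le P^{1/3}$. If $|T|>k$, then $e_T>e_{T_1}$, so $\epsilon_T\le\rho w_1$ and $0\le\beta\epsilon_T\le2\rho$.

Now expand $\beta p_X/P^{|X|}=\sum_{T\subseteq X}\beta\epsilon_T$. Modulo $1$ and up to an error in $[0,2\rho]$, a term equals $\theta_T$ if $|T|\le k$ and $0$ otherwise. There are at most $2^N$ terms.
\end{proof}

By a \emph{polynomial of degree at most $k$ and weight at most $W$} we mean a function
\[
F(X)=\sum_{T\subseteq X,\ |T|\le k}c_T,\qquad c_T\in\mathbb{Z},\qquad\sum_{|T|\le k}|c_T|\le W.
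\]
It is the value of $\sum_Tc_T\prod_{i\in T}x_i$ at the indicator vector of $X$. The following theorem is our main construction. Note that $n$ depends on neither $F$ nor $K$.

\begin{theorem}
\label{th: realization}
Let $n=p_1\cdots p_N$ with the primes of Lemma~\ref{lem: primes}. For every $1\le K\le N-1$ and every polynomial $F$ of degree at most $k$ and weight at most $W$, there are integers $0\le u<v<n$ such that
\begin{equation}
\label{eq: realization}
\cL(A_{u,v})=\{p_X\colon|X|<K\}\ \cup\ \{p_X\colon|X|=K,\ F(X)\ge0\}\ \cup\ \{n\}.
\end{equation}
For fixed $k$, they can be computed from the primes, $K$ and the coefficients of $F$ in deterministic time polynomial in $s$.
\end{theorem}
\begin{proof}
Let $M=4(W+1)$ and take $\beta$ from Lemma~\ref{lem: interpolation} with $\theta_T=c_T/M$. Set
\[
u=\left\lceil\frac{\beta n}{P^K}\right\rceil,\qquad t=\frac{P^{N-K}}{2},\qquad v=u+t.
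\]
By \eqref{eq: sizes},
\begin{equation}
\label{eq: v}
v\le\left(\tfrac54P^{1/3}+1\right)P^{N-K}<P^{N-K+1}\le n,
\end{equation}
so $A_{u,v}$ is well defined. Let $|X|<N$ and $d=n/p_X$. The integer $d$ is odd and greater than $1$, whereas $t$ is a power of two. Thus $d\nmid v-u$, and Lemma~\ref{lem: two_entries} gives
\begin{equation}
\label{eq: criterion}
p_X\in\cL(A_{u,v})\iff\lfloor u/d\rfloor=\lfloor v/d\rfloor\iff\fr(u/d)+t/d<1.
\end{equation}
Applying \eqref{eq: sizes} to the complement of $X$ yields $P^{N-|X|}\le d\le\frac54P^{N-|X|}$. We distinguish three cases.
\begin{itemize}
\item If $|X|<K$, then $v<d$ by \eqref{eq: v}. Both floors vanish and $p_X$ is a left size.
\item If $|X|>K$, then $t/d\ge2P/5>1$ and $p_X$ is not a left size.
\item If $|X|=K$, then $2/5\le t/d\le1/2$ and $0\le u/d-\beta p_X/P^K<1/d\le1/P$. By \eqref{eq: s}, both $1/P$ and $2^{2N+1-s}$ are at most $1/(2M)$. Lemma~\ref{lem: interpolation} therefore gives
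\[
\frac ud\equiv\frac{F(X)}{M}+\eta\pmod1,\qquad0\le\eta<\frac1M.
\]
If $0\le F(X)\le W$, the number $F(X)/M+\eta$ lies in $[0,1/4)$. Then $\fr(u/d)<1/4$ and the inequality in \eqref{eq: criterion} holds. If $-W\le F(X)\le-1$, that number lies in $(-1/4,0)$. Then $\fr(u/d)>3/4$ and the inequality fails.
\end{itemize}
This proves \eqref{eq: realization}. The recursion \eqref{eq: recursion} has at most $(N+1)^k$ steps. Each $\beta_j$ lies in $[0,P^{1/3}]$ and has the form $(c_{T_j}/M+z_j)/w_j$ with $z_j\in\mathbb{Z}$, so it is a rational number with $O(k\log P)$ bits. The whole computation thus takes polynomial time in exact arithmetic.
\end{proof}

The number of clauses satisfied by an assignment is a polynomial of low degree. Since the construction spends exactly one prime per variable, it preserves the exponent in the running time.

\begin{theorem}
\label{th: lower}
Let $c\ge0$. Suppose that a randomized algorithm solves one of the tasks (T1)--(T4) in time $\tau(n)^c(\log n)^{O(1)}$ for the matrices $A_{u,v}$ of squarefree size $n$, given the prime factors of $n$. Then, for every fixed $k$, Max-$k$-SAT has a randomized algorithm running in time $2^{cN}(N+m)^{O(1)}$. In particular:
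\begin{enumerate}[noitemsep]
\item Under randomized SETH, none of the four tasks can be solved for these matrices in time $\tau(n)^{1-\varepsilon}(\log n)^{O(1)}$, for any $\varepsilon>0$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of them can be solved in randomized polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider an instance of Max-$k$-SAT. We may assume that $N>k$ and that no variable occurs twice in a clause. Identify an assignment with its set $X$ of true variables, and let $F(X)$ be the number of satisfied clauses minus $m_0$. Call $X$ a \emph{solution} if $F(X)\ge0$. The indicator that a clause is violated is a product of at most $k$ terms $x_i$ or $1-x_i$. Hence both $F$ and $-1-F$ have degree at most $k$ and weight at most $W=(2^k+1)m+1$.

Let $s$ be the least integer satisfying \eqref{eq: s} and $s\ge(N+1)^{\lceil1/\delta\rceil}$, and find the primes of Lemma~\ref{lem: primes}. Their product satisfies
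\[
\tau(n)=2^N,\qquad\log n=(N+m)^{O(1)}.
\]
Test the assignments with $|X|=0$ and $|X|=N$ directly. For each $1\le K\le N-1$, let $A$ be the matrix that Theorem~\ref{th: realization} associates with $F$ and $K$. We show that each task decides whether there is a solution of size $K$.

\emph{Task (T1).} If $X=\{i_1,\dots,i_K\}$ is a solution, then $A$ has a factorization with sizes
\begin{equation}
\label{eq: witness}
(p_{i_1},\dots,p_{i_K},n/p_X),
\end{equation}
of length $K+1$. If there is no solution of size $K$, every left size other than $n$ has at most $K-1$ prime factors, so every factorization has length at most $K$.

\emph{Task (T2).} The factorization \eqref{eq: witness} has at most $N$ factors, each of size at most $\frac54P^{N-K}$. Its storage is at most $2NP^{2(N-K)}<P^{2(N-K)+1}$. If there is no solution of size $K$, the last factor of every factorization has size at least $P^{N-K+1}$, and the storage is at least $P^{2(N-K)+2}$. Our choice of $s$ ensures that
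\[
\log_2n\le(N+1)\log_2P\le(\log_2P)^{1+\delta},
\]
whence $2^{(\log_2n)^{1-\delta}}\le P$. The returned factorization therefore has storage below $P^{2(N-K)+2}$ if and only if there is a solution of size $K$.

\emph{Task (T3).} By \eqref{eq: realization}, the number of factorizations of length $2$ is $\sum_{j=1}^{K-1}\binom Nj$ plus the number of solutions of size $K$.

\emph{Task (T4).} Here we build $A$ from $-1-F$ instead, so that the left sizes with $K$ prime factors correspond to the non-solutions. For $|Y|=K-1$, let $a_Y\le N-K+1$ be the number of non-solutions of size $K$ containing $Y$. Every maximal chain of $\cL(A)$ passes through exactly one such $p_Y$. There are $(K-1)!$ ways to reach it and $\max\{1,a_Y\}$ ways to continue. The number of prime factorizations is thus
\[
(K-1)!\sum_{|Y|=K-1}\max\{1,a_Y\}\le\frac{N!}{(N-K)!}.
\]
Since $N-K+1\ge2$, equality holds if and only if every $a_Y$ equals $N-K+1$, that is, if and only if there is no solution of size $K$.

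We repeat each of the $N-1$ decisions $O(\log N)$ times and take the majority. We also stop the search for primes after a large constant multiple of its expected time bound. The overall error probability is then at most $1/3$, and the time is $2^{cN}(N+m)^{O(1)}$. The two final claims follow by taking $c<1$ and $c=0$, respectively.
\end{proof}

\begin{remark}
If a nonzero binary matrix is a Kronecker product of complex matrices, it is also the product of their sparsity patterns. Theorem~\ref{th: lower} therefore remains true when real or complex factors are allowed. Its scope is limited in two respects. Firstly, the reduction distinguishes lengths $K$ and $K+1$, so it does not rule out a fast approximation of the length. Secondly, (T2) counts all entries of the factors, and not only the nonzero ones.
\end{remark}

\section{The decomposition graph}
\label{se: graph}
We now return to arbitrary binary matrices and show that the lower bound is attained. The first observation is that a failed factorizability test points to a smaller candidate.

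\begin{lemma}
\label{lem: descent}
Let $d$ be a divisor of $n$. In deterministic time $\nnz(A)(\log n)^{O(1)}$, one can either confirm that $d\in\cR(A)$ or find a proper divisor $d'$ of $d$ such that every right size dividing $d$ also divides $d'$.
\end{lemma}
\begin{proof}
Sort the nonzero entries by their $d\times d$ block and compare the nonzero blocks. If they are all equal, then $d\in\cR(A)$. Otherwise, let $U\ne V$ be the patterns of two of them, viewed as nonempty subsets of $\{0,\dots,d-1\}^2$. Consider the lexicographically least points of $U$, $V$ and the symmetric difference $U\triangle V$. No point lies in all three sets, so two of these points differ by a nonzero vector $(i,j)$ with $|i|,|j|<d$. Then $d'=\gcd(d,i,j)$ is a proper divisor of $d$.

Let $a$ be a right size dividing $d$ and write $S=aQ+R$ as in \eqref{eq: product}. Each of $U$ and $V$ is a union of some of the disjoint translates $aq+R$, $q\in\mathbb{Z}^2$, and hence so is $U\triangle V$. The lexicographic order is invariant under translation, so all three least points are congruent modulo $a$ to the least point of $R$. Thus $a$ divides $i$ and $j$, and consequently $d'$.
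\end{proof}

\begin{corollary}
\label{cor: gcd}
The set $\cR(A)$ is closed under least common multiples. Equivalently, $\cL(A)$ is closed under greatest common divisors.
\end{corollary}
\begin{proof}
If $a,a'\in\cR(A)$ and $d=\lcm(a,a')\notin\cR(A)$, Lemma~\ref{lem: descent} gives a smaller positive common multiple of $a$ and $a'$, which is impossible.
\end{proof}

The next corollary shows that the difficulty in Theorem~\ref{th: lower} comes from comparing prime factorizations. Finding just one is easy.

\begin{corollary}
\label{cor: one}
Given the prime factors of $n$, some prime factorization of $A$ can be found in deterministic time $\nnz(A)(\log n)^{O(1)}$.
\end{corollary}
\begin{proof}
For any divisor $d$ of $n$, applying Lemma~\ref{lem: descent} at most $1+\log_2n$ times yields the largest right size $\nu(d)$ dividing $d$. If $d>1$ is a right size, the largest of the numbers $\nu(d/p)$, over the primes $p\mid d$, is the largest right size properly dividing $d$. Starting from $d=n$ and repeating this step produces a maximal chain of $\cR(A)$. The lemma is applied $O(\log^3n)$ times in total.
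\end{proof}

To test all divisors at once, fix $(i_0,j_0)\in S$ and define, for $d\mid n$,
\begin{align*}
U_d&=\{(i,j)\in S\colon\lfloor i/d\rfloor=\lfloor i_0/d\rfloor,\ \lfloor j/d\rfloor=\lfloor j_0/d\rfloor\},\\
V_d&=\{(i,j)\in S\colon i\equiv i_0,\ j\equiv j_0\pmod d\}.
\end{align*}
For a set $Z$ of positions, let $f_Z=\sum_{(i,j)\in Z}x^iy^j$. The following lemma is a polynomial form of the usual rank one test, which compares a matrix with the product of the row and column through one nonzero entry. For fixed sizes, that test also underlies \cite{cheng}.

\begin{lemma}
\label{lem: identity}
Over any field, $d\in\cR(A)$ if and only if $x^{i_0}y^{j_0}f_S=f_{U_d}f_{V_d}$.
\end{lemma}
\begin{proof}
Write $(i_0,j_0)=dq_0+r_0$ by Euclidean division. Then $U_d=dq_0+R$ and $V_d=dQ+r_0$ for some $R\subseteq\{0,\dots,d-1\}^2$ and $Q\subseteq\{0,\dots,n/d-1\}^2$. The map $(q,r)\mapsto dq+r$ is injective, so $f_{U_d}f_{V_d}=x^{i_0}y^{j_0}f_{dQ+R}$. The identity thus says that $S=dQ+R$, which implies $d\in\cR(A)$. Conversely, if $S=dQ'+R'$ as in \eqref{eq: product}, then $q_0\in Q'$ and $r_0\in R'$. It follows that $R=R'$ and $Q=Q'$.
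\end{proof}

\begin{theorem}
\label{th: algorithm}
Given the prime factors of $n$, a randomized algorithm computes $\cL(A)$, $G(A)$, a factorization of greatest length, a factorization of least storage and the number of prime factorizations in time
\[
(\nnz(A)+\tau(n))(\log n)^{O(1)},
\]
with error probability at most $1/n^2$. In particular, it solves (T1)--(T4).
\end{theorem}
\begin{proof}
We work in a field $\mathbb{F}$ with $4n^4\le|\mathbb{F}|\le n^{O(1)}$. For instance, one may use a suitable member of the family $z^{2\cdot3^j}+z^{3^j}+1$ of irreducible polynomials over $\mathbb{F}_2$ \cite[Chapter 1]{vanlint}. Choose $\xi,\zeta\in\mathbb{F}$ independently and uniformly, and accept $d$ as a right size if the identity of Lemma~\ref{lem: identity} holds at $(\xi,\zeta)$. Both sides have total degree less than $4n$. By the Schwartz--Zippel lemma \cite{schwartz}, the probability that some divisor is wrongly accepted is at most $4n\tau(n)/|\mathbb{F}|\le1/n^2$.

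Give each $(i,j)\in S$ the weight $\xi^i\zeta^j$. We need the total weights of $U_d$ and $V_d$ for all $d\mid n$.
\begin{itemize}
\item The set $U_d$ is the intersection of $S$ with a square. Its weight is a signed sum of the weights of four sets of the form $\{(i,j)\in S\colon i<i',\ j<j'\}$. Sort the points of $S$ and these $4\tau(n)$ queries by their first coordinate. Sweep through them, inserting the points into a binary trie indexed by the second coordinate, whose nodes store the weight of their subtree. Each insertion or query takes $O(\log n)$ field operations.
\item For $g\mid n$, let $h(g)$ be the weight of the points with $\gcd(n,i-i_0,j-j_0)=g$. The weight of $V_d$ is the sum of $h(g)$ over the multiples $g$ of $d$. Yates's method \cite{yates} computes all these sums: for each prime $p\mid n$ in turn, run through the divisors $d$ of $n/p$ in decreasing order and add $h(pd)$ to $h(d)$. This takes $O(\tau(n)\log n)$ additions.
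\end{itemize}
We have now found $\cR(A)$, and hence $\cL(A)$, within the stated time.

For $d\mid n$, let $\mu(d)$ be the least multiple of $d$ in $\cL(A)$. It equals $d$ if $d\in\cL(A)$, and otherwise it is the minimum of $\mu(pd)$ over the primes $p\mid n/d$. All values of $\mu$ can therefore be computed in decreasing order of $d$. By Corollary~\ref{cor: gcd}, $\mu(d)$ divides every multiple of $d$ in $\cL(A)$. If $l'$ covers $l$ and the prime $p$ divides $l'/l$, it follows that $l'=\mu(pl)$. The covers of $l$ are thus the minimal elements, for divisibility, among the at most $\log_2n$ numbers $\mu(pl)$ with $p\mid n/l$. This gives all covering relations in $\cL(A)$, and so $G(A)$.

The covering relations form an acyclic graph with at most $\tau(n)\log_2n$ edges, whose paths from $1$ to $n$ are the prime factorizations. Splitting a factor increases the length. It also decreases the storage, since $n_1^2+n_2^2<(n_1n_2)^2$ for $n_1,n_2\ge2$. Both optima are therefore attained at prime factorizations. Dynamic programming finds a longest path, a cheapest path for the edge costs $(l'/l)^2$, and the number of paths. All integers involved have $O(\log^2n)$ bits.
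\end{proof}

\begin{remark}
The term $\nnz(A)$ is also necessary. For $n=2^j\ge4$, the identity matrix has a factorization of length $j$. Moving one of its nonzero entries within its row leaves exactly $n-1$ nonzero columns. The resulting matrix is prime, because a zero column in a factor of a nontrivial product produces at least two zero columns. An algorithm for (T1) must thus read a constant fraction of the list $S$. On the other hand, $\tau(n)=n^{o(1)}$, so the term $\tau(n)$ dominates only for matrices with $n^{o(1)}$ nonzero entries.
\end{remark}

We next ask how varied decomposition graphs can be. The \emph{incidence graph} of a simple graph has a vertex for each of its vertices and edges, with a directed edge from each vertex to the edges containing it. The following result extends Example~\ref{ex: cycle} and needs no hypothesis from complexity theory.

\begin{corollary}
\label{cor: universal}
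\leavevmode
\begin{enumerate}[noitemsep]
\item The incidence graph of every finite simple graph on at least three vertices is isomorphic to $G(A)$ for some symmetric binary matrix $A$ with two nonzero entries.
\item Let $g_N$ be the number of isomorphism classes of directed graphs $G(A)$, over all nonzero binary matrices whose size is a product of $N$ distinct primes. Then
\[
\log_2g_N=(1+o(1))\binom{N}{\lfloor N/2\rfloor}\qquad(N\to\infty).
\]
The same formula holds if only matrices with two nonzero entries are allowed.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $2\le K<N$ and let $\cH$ be any family of $K$-element subsets of $\{1,\dots,N\}$. Apply Theorem~\ref{th: realization} with $k=K$, $W=2^N$ and $F=-1+\sum_{T\in\cH}\prod_{i\in T}x_i$. The left sizes other than $n$ are then the $p_X$ with $|X|<K$ or $X\in\cH$. The case $K=2$ is the first claim.

Now let $K=\lfloor N/2\rfloor\ge2$. The sources of the resulting graph are $p_1,\dots,p_N$, and $p_X$ is reachable from $p_i$ exactly when $i\in X$. Two families therefore give isomorphic graphs only if they differ by a permutation of $\{1,\dots,N\}$. Matrices with two nonzero entries thus provide at least $2^{\binom NK}/N!$ classes.

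Conversely, let $A$ be any nonzero binary matrix whose size is a product of $N$ distinct primes. Identify each left size with the set of indices of its prime factors. The resulting family determines $G(A)$ up to isomorphism and is closed under intersection by Corollary~\ref{cor: gcd}. By a theorem of Alekseev \cite{alekseev} (see also \cite{pippenger}), the number of intersection-closed families of subsets of an $N$-element set is $2^{(1+o(1))\binom{N}{\lfloor N/2\rfloor}}$.
\end{proof}

\section{Length and compression}
\label{se: compression}
We have treated length and storage as separate objectives. In \cite{voet}, the former serves as a guide to the latter, and we now determine how misleading this guide can be. Let $\Delta_q\in\B^{q\times q}$ have ones on and below the diagonal, and zeros above it.

\begin{lemma}
\label{lem: two_factorizations}
Let $m\ge3$, let $q$ be a prime with $2^m<q<2^{m+1}$, and let
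\[
A=E_{00}\otimes\underbrace{\Delta_q\otimes\dots\otimes\Delta_q}_{m-2}\otimes\Delta_{2^m},
\]
where $E_{00}$ has size $q$. Then $A$ has size $n=2^mq^{m-1}$ and exactly two prime factorizations. Their sizes are $(q,\dots,q,2^m)$, of length $m$, and $(2,\dots,2,q^{m-1})$, of length $m+1$.
\end{lemma}
\begin{proof}
The nonzero entries of $A$ lie in its leading block of size $n'=2^mq^{m-2}<q^{m-1}$. Every divisor $2^jq^{m-1}$ of $n$ is therefore a right size. The other divisors of $n$ divide $n'$. Write the integers below $n'$ in the mixed radix system with place values $1,2^m,2^mq,\dots,2^mq^{m-3}$. By the definition of $A$, these place values and $n'$ are right sizes. Moreover, for $i,j<n'$, we have $a_{ij}=1$ if and only if each digit of $j$ is at most the corresponding digit of $i$.

Suppose that $A=A_1\otimes A_2$ with $A_2$ of size $d<n'$. Row $0$ of $A$ is $(1,0,\dots,0)$, and hence so is row $0$ of $A_2$. It follows that $a_{dj}=(A_1)_{10}(A_2)_{0j}=0$ for $0<j<d$. If $d$ were not a place value, the place value $j$ of any nonzero digit of $d$ would satisfy $0<j<d$ and $a_{dj}=1$, a contradiction. Thus
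\[
\cR(A)=\{1\}\cup\{2^mq^i\colon0\le i\le m-1\}\cup\{2^jq^{m-1}\colon0\le j\le m\}.
\]
Apart from their common element $n$, no element of the second set divides or is divisible by an element of the third. There are therefore exactly two maximal chains, and they give the stated sizes.
\end{proof}

\begin{theorem}
\label{th: compression}
Let $\lambda=\log_2n$ and $\gamma(n)=n^2/(\sqrt\lambda\,16^{\sqrt\lambda})$.
\begin{enumerate}[noitemsep]
\item For every nonzero $A\in\B^{n\times n}$, the storage of any longest factorization is at most $8\gamma(n)+\lambda$ times the least storage.
\item For infinitely many $n$, some $A\in\B^{n\times n}$ has a unique longest factorization, whose storage is at least $\gamma(n)/4$ times the least storage.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the least storage $\sigma_*$ is attained at length $m$. Then $\sigma_*\ge4$, and the inequality of arithmetic and geometric means gives $\sigma_*\ge mn^{2/m}=m4^{\lambda/m}$. A longest factorization has length $\ell$ with $m\le\ell\le\lambda$. For real $x,y\ge2$ we have $x^2+y^2\le4+(xy/2)^2$. Applying this $\ell-1$ times shows that its storage satisfies $\sigma\le4(\ell-1)+(n/2^{\ell-1})^2$. Hence
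\[
\frac{\sigma}{\sigma_*}\le\lambda+\frac{4n^2}{m\,4^{m+\lambda/m}}.
\]
If $m\ge\sqrt\lambda/2$, the last denominator is at least $\frac12\sqrt\lambda\,16^{\sqrt\lambda}$, because $m+\lambda/m\ge2\sqrt\lambda$. If $m<\sqrt\lambda/2$, then $m+\lambda/m\ge\frac52\sqrt\lambda$, and the denominator is at least $2^{\sqrt\lambda}16^{\sqrt\lambda}\ge\sqrt\lambda\,16^{\sqrt\lambda}$. This proves the first claim.

For the second, take the matrices of Lemma~\ref{lem: two_factorizations}, which exist for all $m\ge3$ by Bertrand's postulate. The shorter factorization has storage at most $mq^2\le4m4^m$, and the longer one has storage at least $n^2/4^m$. Since $\lambda\ge m^2$, their ratio is at least $n^2/(4m16^m)\ge\gamma(n)/4$.
\end{proof}

\begin{remark}
A sparse format does not rescue the longest factorization in this example. Its last factor contains all nonzero entries of $A$, and there are at least $(n/q)^2/2^{m-1}=n^{2-o(1)}$ of them. The other prime factorization is shorter by a single factor and has only $2^{O(\sqrt{\log n})}$ entries in total.
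\end{remark}

\section{Conclusion}
\label{se: conclusion}
We have determined, under randomized SETH, how far the search for an optimal Kronecker factorization can be accelerated. Given the prime factors of $n$, the cost $\nnz(A)\,\tau(n)$ can be reduced to $\nnz(A)+\tau(n)$ up to logarithmic factors, and the exponent of neither term can be lowered. The obstruction is already present for two nonzero entries, whose positions can encode an arbitrary uniform hypergraph in the set of factor sizes. When compression is the goal, the storage should be minimized directly: our algorithm does so at the same cost, whereas a longest factorization may save almost nothing.

Two questions about randomness remain. Our reduction uses it only to find large primes in prescribed intervals, and we have not proved NP-hardness under deterministic reductions. We also leave open whether the running time of Theorem~\ref{th: algorithm} can be achieved deterministically.

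\end{document}
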